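\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sD}{\mathsf{D}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Robust Polar Codes under Channel Mismatch:\\ Two Sufficient Criteria and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polar code whose information set and successive cancellation decoder are both designed for a binary-input channel $V$ is used over a different channel $W$. We give two single-letter criteria, each of which guarantees that the mismatched error probability of every synthetic channel is at most its design Bhattacharyya parameter. The unchanged code is then reliable at all rates below the symmetric capacity of $V$. The criteria need no symmetry, but both require $W$ to be better than $V$ by a margin. For binary symmetric channels with true crossover probability $p$ and design value $q<1/2$, they cover $p\le q^2/(q^2+(1-q)^2)$ and $p\le q/100$; we do not settle the whole range $p<q$. We also show that the conditions proposed for this problem by Alsan in 2013 are not sufficient, even if degradation and stochastic dominance are added to them.
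\end{abstract}

\begin{IEEEkeywords}
Polar codes, mismatched decoding, successive cancellation, compound channels.
\end{IEEEkeywords}

\section{Introduction}
Ar{\i}kan's polar codes~\cite{Arikan} reach the symmetric capacity $I(V)$ of a binary-input discrete memoryless channel (B-DMC) $V$ with complexity $O(N\log N)$ at blocklength $N=2^n$. They are built from the two transformations
\begin{align*}
V^-(y_1y_2|u_1)&=\tfrac12\sum_{u_2}V(y_1|u_1\oplus u_2)V(y_2|u_2),\\
V^+(y_1y_2u_1|u_2)&=\tfrac12V(y_1|u_1\oplus u_2)V(y_2|u_2).
\end{align*}
After $n$ rounds one has synthetic channels $V_N^{(1)},\dots,V_N^{(N)}$, one for each word of $n$ signs, with $i=1$ standing for the all-minus word. Data are placed on those with small Bhattacharyya parameter $Z_N^{(i)}(V)$ and are recovered by a successive cancellation decoder (SCD).

The design uses $V$ twice: to select the information set, and to compute the likelihood ratios of the SCD. The first dependence is well studied. If the decoder knows the true channel $W$, the information set of $V$ remains good when $V$ is degraded with respect to $W$, and more generally when $W$ is less noisy than $V$~\cite{SW}. It also remains good when $V$ is an erasure channel with a larger Bhattacharyya parameter~\cite{Arikan}. Without some such ordering, rate may be lost~\cite{HKU}.

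Alsan~\cite{Alsan13} asked when the whole design for $V$, decoder included, can be kept. Write $Pe_N^{(i)}(W,V)$ for the error probability of the $i$-th decision when the earlier bits are known. Theorem~1 of~\cite{Alsan13} asserts that three conditions on the sign of the log-likelihood ratio imply
\begin{equation}\label{eq:R1}
Pe_N^{(i)}(W,V)\le Z_N^{(i)}(V)\qquad\text{for all $N$ and $i$,}
\end{equation}
together with $Pe_N^{(i)}(W,V)\le Pe_N^{(i)}(V)$ on the information set. We will see that this assertion is false in general.

Later results relax the problem. Rates achievable with a mismatched SCD are determined in~\cite{Alsan14,Alsan16}, with an information set that depends on $W$. The same holds for the min-sum decoder studied in~\cite{CTS}. The thesis~\cite[Ch.~8]{Thesis} obtains universal decoding from several runs of the SCD and points out that degradation alone is not enough for a single run. It poses the case of binary symmetric channels (BSCs) as a question, and supports a positive answer with an approximate decoder and simulations. We know of no valid proof of \eqref{eq:R1} for two distinct noisy BSCs with crossover probabilities below $1/2$.

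This paper obtains both conclusions of~\cite{Alsan13} under new hypotheses. Theorem~\ref{thm:cal} treats decoders that sufficiently understate their confidence. Theorem~\ref{thm:gen} allows any calibration and needs only one small moment of the likelihood ratio. Together they cover an explicit part of the BSC range. Theorems~\ref{thm:two} and~\ref{thm:sharp} show two ways in which such results cannot be extended.

The next section fixes the channel parameters. The results and the main proofs come after it, followed by a discussion. The remaining proofs are in the Appendix.

\section{Preliminaries}
Throughout, $W$ and $V$ have the same finite output alphabet, and $V(y|x)>0$ whenever $W(y|x)>0$. Send a uniform bit $B$, let $Y$ be the output, and put
\[
L=\frac{V(Y|B\oplus1)}{V(Y|B)},\qquad T=\tau(L),\qquad \tau(x)=\frac{1-x}{1+x}.
\]
Thus $L\in[0,\infty)$ and $T\in(-1,1]$. The function $\tau$ is a decreasing convex involution of $(-1,\infty)$. A subscript on $\E$ or $\Prob$ names the channel that produces $Y$, and the default is $W$. For channels that are symmetric under the same permutation, $L$ has the law of the likelihood ratio $L_V(y)$ of~\cite{Alsan13} given input $0$. As in~\cite{Alsan13,Alsan14}, define
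\[
Pe(W,V)=\Prob[L>1]+\tfrac12\Prob[L=1],\qquad Z(W,V)=\E\sqrt L,\qquad I(W,V)=1-\E\log_2(1+L).
\]
The indices $N$ and $(i)$ mean evaluation at the pair $(W_N^{(i)},V_N^{(i)})$, and $N=1$ is allowed. A single argument means $W=V$.

The following form of the recursion in~\cite{Arikan} is immediate from the definition of $V^\pm$, because $u_1\oplus u_2$ and $u_2$ are independent uniform bits.

\begin{proposition}\label{prop:rec}
Let $L_1,L_2$ be independent copies of $L$, and let $T_j=\tau(L_j)$. The ratios of the pairs $(W^+,V^+)$ and $(W^-,V^-)$ are distributed as
\[
L^+=L_1L_2,\qquad L^-=\frac{L_1+L_2}{1+L_1L_2}=\tau(T_1T_2).
\]
In particular, a minus step squares every moment $\E T^j$, and it squares $1-2Pe(W,V)=\E\sgn T$.
\end{proposition}

We call the design $V$ \emph{robust for $W$} if \eqref{eq:R1} holds and
\begin{equation}\label{eq:R2}
Pe_N^{(i)}(W,V)\le Pe_N^{(i)}(V)\qquad\text{whenever $i\ge2$ and $Z_N^{(i)}(V)\le1/8$.}
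\end{equation}
Fix $0<\beta<1/2$ and take the usual information set $\mathcal A=\{i:Z_N^{(i)}(V)\le2^{-N^\beta}\}$. Its rate tends to $I(V)$~\cite{AT}. The block error probability over $W$, averaged over data and frozen bits, lies between the maximum and the sum of $Pe_N^{(i)}(W,V)$ over $i\in\mathcal A$. For a robust design it is therefore at most $N2^{-N^\beta}$.

\subsubsection*{Lower Bounds for the Design Channel}
As in~\cite{Arikan,HKU}, erasure channels will serve as intermediaries. Let $\varepsilon_N^{(i)}(\epsilon)$ be the erasure probability of the $i$-th channel synthesized from an erasure channel with parameter $\epsilon$. It is computed by the increasing maps $\epsilon\mapsto\epsilon^2$ for a plus step and $\epsilon\mapsto2\epsilon-\epsilon^2$ for a minus step. We measure the design channel by
\[
M(V)=1-\E_VT^2,
\]
the minimum mean square error in estimating $(-1)^B$. Under $V$ we have $\E_V[\sgn T\mid|T|]=|T|$. Hence $Z(V)=\E_V\sqrt{1-T^2}$ and $2Pe(V)=1-\E_V|T|$. With the bound $h(x)\ge4x(1-x)$ on the binary entropy, this gives
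\begin{equation}\label{eq:std}
Z(V)^2\le M(V)\le Z(V),\qquad 2Pe(V)\le M(V)\le4Pe(V),\qquad I(V)\le1-M(V).
\end{equation}

\begin{proposition}\label{prop:design}
For every B-DMC $V$ and all $N$ and $i$,
\[
M_N^{(i)}(V)\ge\varepsilon_N^{(i)}(M(V)),\qquad Z_N^{(i)}(V)^2\ge\varepsilon_N^{(i)}(Z(V)^2),\qquad Pe(V^+)\ge\tfrac38M(V)^2.
\]
\end{proposition}
The first two bounds are standard; see~\cite{Korada} for the second. All three are proved in the Appendix.

\section{Results}
Our main results are the following two criteria.

\begin{theorem}\label{thm:cal}
Suppose that
\begin{enumerate}
\item[(i)] $\displaystyle\E_W\Big[\frac{LT}{1-t^2T^2}\Big]\ge0$ for all $0\le t<1$,
\item[(ii)] $\displaystyle\epsilon:=\frac{2\,\E_WL}{1+\E_WL}\le M(V)$.
\end{enumerate}
Then $V$ is robust for $W$. For all $N$ and $i$ we also have
\[
Pe_N^{(i)}(W,V)\le\varepsilon_N^{(i)}(\epsilon),\qquad I_N^{(i)}(W,V)\ge I_N^{(i)}(V).
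\]
If moreover $\epsilon\le Z(V)^2$, then $Z_N^{(i)}(W,V)\le Z_N^{(i)}(V)$ and $Pe_N^{(i)}(W,V)\le Z_N^{(i)}(V)^2$.
\end{theorem}

Since $\tau(1/x)=-\tau(x)$, pairing the values $x$ and $1/x$ of $L$ shows that (i) follows from
\begin{equation}\label{eq:point}
\Prob_W[L=1/x]\le x^2\,\Prob_W[L=x]\qquad(0<x<1).
\end{equation}
This says that the true log-odds of a correct decision are at least twice what the decoder believes. The second criterion has no requirement of this kind.

\begin{theorem}\label{thm:gen}
Suppose that, for some $0<s\le1$, the number $z=\E_WL^s$ satisfies $z<1$ and
\[
\epsilon:=1-(1-z)^{50}\le M(V).
\]
Then $V$ is robust for $W$, and $Pe_N^{(i)}(W,V)\le\varepsilon_N^{(i)}(\epsilon)$ for all $N$ and $i$.
\end{theorem}

By \eqref{eq:std}, the inequality $Z(W,V)\le Pe(V)/25$ is enough. We have not optimized the constant $50$.

\begin{corollary}\label{cor:bsc}
Let $W$ and $V$ be BSCs with crossover probabilities $0\le p<q<1/2$. Then $V$ is robust for $W$ if
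\[
\text{(a)}\quad\frac p{1-p}\le\Big(\frac q{1-q}\Big)^2\qquad\text{or}\qquad\text{(b)}\quad1-2q\le(1-2p)^{100}.
\]
Condition (b) holds when $p\le q/100$. Under (a), every conclusion of Theorem~\ref{thm:cal} holds.
\end{corollary}

Theorem~\ref{thm:cal} rests on a one-step statement, whose proof we postpone to the next subsection.

\begin{theorem}\label{thm:step}
Let $L$ satisfy (i), and put $\epsilon(L)=2\E L/(1+\E L)$. Then $\epsilon(L)\le1$, and
\begin{enumerate}
\item[A)] $L^+$ and $L^-$ satisfy (i),
\item[B)] $\epsilon(L^+)\le\epsilon(L)^2$ and $\epsilon(L^-)\le2\epsilon(L)-\epsilon(L)^2$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cal}]
Let $\ell$ be the mean of the ratio of the $i$-th synthetic pair, and let $M=M_N^{(i)}(V)$. Induction with Theorem~\ref{thm:step}, followed by Proposition~\ref{prop:design}, gives
\begin{equation}\label{eq:chain}
Pe_N^{(i)}(W,V)\le\ell\le\frac{2\ell}{1+\ell}\le\varepsilon_N^{(i)}(\epsilon)\le M\le Z_N^{(i)}(V).
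\end{equation}
This proves \eqref{eq:R1} and shows that $\ell\le M/(2-M)$. By Jensen's inequality,
\[
I_N^{(i)}(W,V)\ge1-\log_2(1+\ell)\ge\log_2(2-M)\ge1-M\ge I_N^{(i)}(V).
\]
If $\epsilon\le Z(V)^2$, then $\ell\le Z_N^{(i)}(V)^2$ by Proposition~\ref{prop:design}. The last two claims of the theorem follow, since $Z_N^{(i)}(W,V)\le\sqrt\ell$.

It remains to prove \eqref{eq:R2}. As $i\ge2$, the word of $i$ contains a plus. Let $(W',V')$ be the pair just before the last plus, and put $M'=M(V')$. Then $M'^2\le M\le1/8$, so $(2-M')^2\ge8/3$. Applying \eqref{eq:chain} to $(W',V')$ yields
\[
Pe(W'^+,V'^+)\le\Big(\frac{M'}{2-M'}\Big)^2\le\tfrac38M'^2\le Pe(V'^+)\le\tfrac12.
\]
The remaining minus steps square $1-2Pe$ on both sides, and so they keep this order.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:step}}
Let $\ell=\E L$. The case $\ell=0$ is trivial. Otherwise define a tilted law by $\Et f(L)=\E[Lf(L)]/\ell$. It is supported in $(0,\infty)$. For two copies, $\Et$ refers to the product of the tilted laws.

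\emph{A$^+$)} For $|t|<1$ and $c=\tau(t)$,
\[
\tau(cL)-\tau(c/L)=\frac{t+T}{1+tT}-\frac{t-T}{1-tT}=\frac{2(1-t^2)T}{1-t^2T^2}.
\]
So (i) says that $\Et\tau(cL)\ge\Et\tau(c/L)$ for every $c>0$. The tilted law of $L^+$ is the law of $L_1L_2$ under $\Et$. Apply the last inequality to $L_1$ with $L_2$ fixed, and then to $L_2$ with $L_1$ fixed:
\[
\Et\tau(cL_1L_2)\ge\Et\tau(cL_2/L_1)\ge\Et\tau\big(c/(L_1L_2)\big).
\]
This is (i) for $L^+$.

\emph{A$^-$)} Put $g(T)=2T^2/(1+T)\ge0$, so that $LT=T-g(T)$. The identity
\[
2(1+T_1T_2)-(1+T_1)(1+T_2)=(1-T_1)(1-T_2)\ge0
\]
shows that $g(T_1T_2)\le g(T_1)g(T_2)$. For $k\ge0$ let
\[
c_k=\E[LT^{2k+1}],\qquad g_k=\E[g(T)T^{2k}].
\]
Then $\E T^{2k+1}=c_k+g_k$. Condition (i) says that $\Gamma(t)=\sum_kc_kt^{2k}$ is nonnegative on $(-1,1)$. The coefficients for $L^-$ satisfy
\[
c_k^-=(c_k+g_k)^2-g_k^-\ge(c_k+g_k)^2-g_k^2\ge2c_kg_k.
\]
All these sequences are bounded, so we may sum against $t^{2k}$ to obtain
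\[
\Gamma^-(t)\ge2\sum_kc_kg_kt^{2k}=2\,\E\big[g(T)\,\Gamma(tT)\big]\ge0.
\]

\emph{B$^+$)} We have $\E L^+=\ell^2$ and $2\ell^2/(1+\ell^2)\le4\ell^2/(1+\ell)^2$.

\emph{B$^-$)} The function $x\tau(x)=2-x-2/(1+x)$ is concave. Jensen's inequality and (i) at $t=0$ give
\[
0\le\Et T\le\tau(\ell).
\]
In particular $\ell\le1$, and hence $\epsilon(L)\le1$. Since $\tau$ is convex and decreasing,
\[
\Et\tau(T_1T_2)\ge\tau\big((\Et T)^2\big)\ge\tau\big(\tau(\ell)^2\big)=\frac{2\ell}{1+\ell^2}.
\]
Take expectations in $L^-=L_1+L_2-L_1L_2\,\tau(T_1T_2)$. This gives
\[
\E L^-=2\ell-\ell^2\,\Et\tau(T_1T_2)\le\frac{2\ell}{1+\ell^2}=\tau\big(\tau(\ell)^2\big).
\]
As $1-\epsilon(L)=\tau(\ell)$, we conclude that $1-\epsilon(L^-)\ge(1-\epsilon(L))^2$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:gen}}
Let $X=-\ln L\in(-\infty,\infty]$. We follow two properties of its law.
\begin{itemize}
\item $\sS(z)$: there is $s\in(0,1]$ with $\E L^s\le z$.
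\item $\sD(\theta)$: there are $R\ge1$ and a real random variable $\xi$, coupled with $X$, such that $\xi\le X/R$ and $\E e^{a\xi}\le e^{a\theta+a^2}$ for all $|a|\le1$.
\end{itemize}
Property $\sS(z)$ implies $Pe\le z$. It is the Chernoff parameter used in~\cite{CTS} for the min-sum decoder, where part (a) below also appears. It carries no information after a long run of minus steps, and $\sD$ takes over there. Note that $\sD(\theta)$ forces $\E\xi=\theta$. Subtracting a constant from $\xi$ shows that it implies $\sD(\theta')$ for all $\theta'\le\theta$.

\begin{lemma}\label{lem:SD}
The following implications hold.
\begin{enumerate}
\item[(a)] $\sS(z)$ for $L$ implies $\sS(z^2)$ for $L^+$ and $\sS(2z)$ for $L^-$.
\item[(b)] $\sD(\theta)$ for $L$ implies $\sD(\sqrt2\,\theta)$ for $L^+$, and $\sS(e^{a^2-a\theta})$ for $L$ for each $0<a\le1$.
\item[(c)] $\sS(z)$ with $z\le1$ implies $\sD(1-\sqrt z)$.
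\item[(d)] Let $0<\theta\le1$, $A\ge1$ and $Ae^{-A}\le\theta^2/1000$. Then $\sD(\theta)$ for $L$ implies $\sD(0.9\,\theta^2/A^2)$ for $L^-$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We repeatedly use $(x+y)^s\le x^s+y^s$ for $0<s\le1$. Part (a) follows from this and $L^-\le L_1+L_2$. For the first claim of (b), take $(\xi_1+\xi_2)/\sqrt2$ with scale $\sqrt2R$. For the second, take $s=a/R$.

Let $\psi(x)=e^{|x|}-1-|x|$. We have $e^{ax}\le1+ax+a^2\psi(x)$ for $|a|\le1$. Therefore
\begin{equation}\label{eq:crit}
R\ge1,\quad\xi\le X/R,\quad\E\psi(\xi)\le1\qquad\Longrightarrow\qquad\sD(\E\xi).
\end{equation}

For (c), take $R=2/s$ and $\xi=\min\{X/R,1\}$. Then $\xi\ge1-L^{s/2}$, so $\E\xi\ge1-\sqrt z$. If $\xi\ge0$, then $\psi(\xi)\le e-2<3/4$. If $\xi<0$, then $\psi(\xi)\le L^{s/2}-1\le L^s/4$. Thus \eqref{eq:crit} applies.

For (d), let $R$ and $\xi$ be given by $\sD(\theta)$. Put $\rho=e^{-AR}$ and
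\[
F(L)=\frac1{AR}\ln\frac{1+\rho L}{L+\rho}=\frac2{AR}\artanh\big(\tau(\rho)T\big)=\sum_{j\text{ odd}}w_jT^j.
\]
The weights $w_j$ are nonnegative and sum to $F(0)=1$. Hence $|F|\le1$, and
\begin{equation}\label{eq:super}
\E F(L^-)=\sum_jw_j(\E T^j)^2\ge\big(\E F(L)\big)^2.
\end{equation}
Since $L^{1/R}\le e^{-\xi}$,
\[
A\,F(L)\ge-\ln\big((L+\rho)^{1/R}\big)\ge-\ln\big(e^{-\xi}+e^{-A}\big)\ge\xi-e^{\xi-A}.
\]
With $\E e^\xi\le e^2$, this gives $\E F(L)\ge(\theta-e^{2-A})/A\ge0.99\,\theta/A$.

Now put $\eta=\ln(1+\rho L^-)/(AR)\ge0$ and $\xi'=F(L^-)-\eta$. Then
\[
\xi'=-\frac{\ln(L^-+\rho)}{AR}\le\frac{-\ln L^-}{AR}.
\]
By convexity, $A(e^\eta-1)\le e^{A\eta}-1\le e^{-A}(L^-)^{1/R}$. Also $\E(L^-)^{1/R}\le2\E e^{-\xi}\le2e$. Therefore
\[
\E\eta\le\E(e^\eta-1)\le2e^{1-A}/A\le0.01\,\theta^2/A^2.
\]
By \eqref{eq:super}, $\E\xi'\ge0.97\,\theta^2/A^2$. Finally $|\xi'|\le1+\eta$, so $\E\psi(\xi')\le\E e^{1+\eta}-2\le1.01e-2<1$. Apply \eqref{eq:crit} with scale $AR$.
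\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gen}]
To each synthetic pair attach $\varepsilon=\varepsilon_N^{(i)}(\epsilon)$ and $u=-\ln(1-\varepsilon)$. Then
\[
u^-=2u,\qquad u^+=u-\ln(1+\varepsilon)\in[u-\ln2,\,u].
\]
Let $\vartheta(u)=30u^2e^{-u/2}$, which decreases for $u\ge4$. We claim that every pair is in at least one of the states
\[
\text{(I)}\quad u\le22\text{ and }\sS(u/50),\qquad\qquad\text{(II)}\quad u\ge16\text{ and }\sD(\vartheta(u)).
\]
We will use
\begin{equation}\label{eq:switch}
1-\sqrt{u/50}\ge\vartheta(u)\qquad(22\le u\le44).
\end{equation}
On $[22,28]$ the left side exceeds $0.25$, while $\vartheta(22)<0.243$. On $[28,44]$ it exceeds $0.06$, while $\vartheta(28)<0.02$.

\emph{The initial pair.} Here $u=-50\ln(1-z)\ge50z$, so $\sS(u/50)$ holds. For $u\le22$ this is (I). For $22<u\le44$, Lemma~\ref{lem:SD}(c) and \eqref{eq:switch} give (II). For $u>44$ we have $1-\sqrt z\ge\frac12e^{-u/50}\ge\vartheta(u)$, which again gives (II).

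\emph{A minus step from (I).} We obtain $\sS(u^-/50)$ with $u^-\le44$. This is (I) if $u^-\le22$. Otherwise it gives (II), as above.

\emph{A plus step from (I).} To remain in (I) we need $u^2\le50u^+$. For $u\le1$ this follows from $u^+\ge\varepsilon^2\ge u^2/4$. For $1\le u\le22$ it follows from $u^2\le50(u-0.7)$.

\emph{A minus step from (II).} Apply Lemma~\ref{lem:SD}(d) with $\theta=\min\{1,\vartheta(u)\}$ and $A=u$. Its hypothesis holds because $ue^{-u}\le\min\{10^{-3},\,0.9u^4e^{-u}\}$. To remain in (II) we need
\[
0.9\,\theta^2/u^2\ge\vartheta(2u)=120u^2e^{-u}.
\]
If $\theta=\vartheta(u)$, the left side is $810u^2e^{-u}$. If $\theta=1$, use $120u^4e^{-u}\le120\cdot16^4e^{-16}<0.89$.

\emph{A plus step from (II).} We obtain $\sD(\sqrt2\,\vartheta(u))$, and $\sqrt2\,\vartheta(u)\ge\vartheta(u^+)$ because $u-\ln2\le u^+\le u$. This is (II) if $u^+\ge16$. Otherwise $15<u^+<16$, and $\vartheta(u^+)\ge\vartheta(16)>2.5$. Lemma~\ref{lem:SD}(b) with $a=1$ gives $\sS(e^{-1.5})$. Since $e^{-1.5}<0.3<u^+/50$, the new pair is in (I). The claim is proved.

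In state (I), $Pe\le u/50\le1-e^{-u}=\varepsilon$, by concavity on $[0,22]$. In state (II), let $\theta=\min\{1,\vartheta(u)\}$, so that $\theta^2/4\ge2e^{-u}$. Lemma~\ref{lem:SD}(b) with $a=\theta/2$ gives $Pe\le e^{-\theta^2/4}\le1-e^{-u}=\varepsilon$. By Proposition~\ref{prop:design}, $\varepsilon\le M_N^{(i)}(V)\le Z_N^{(i)}(V)$. This proves \eqref{eq:R1}.

If $Z_N^{(i)}(V)\le1/8$, then $u\le2\varepsilon<16$ and the pair is in (I). Hence $Pe\le\varepsilon/25\le M_N^{(i)}(V)/4\le Pe_N^{(i)}(V)$, which proves \eqref{eq:R2}.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:bsc}}
Let $\lambda=q/(1-q)$. The ratio $L$ equals $\lambda$ with probability $1-p$ and $1/\lambda$ with probability $p$. So (a) is exactly \eqref{eq:point}. The mean $\E L$ increases with $p$, and it equals $2\lambda/(1+\lambda^2)$ when (a) is an equality. Hence $\epsilon\le4\lambda/(1+\lambda)^2=Z(V)^2$, and all of Theorem~\ref{thm:cal} applies.

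Now assume (b). After $k\ge0$ minus steps, the laws of $L$ are those of a BSC pair $(p',q')$ with $1-2p'=(1-2p)^{2^k}$ and $1-2q'=(1-2q)^{2^k}$. This pair still satisfies (b). The index $i=1$ is settled by $p'\le q'$. Every other word begins with $k$ minus steps and a plus, for some $k$.

If $(p',q')$ satisfies (a), apply Theorem~\ref{thm:cal} to it. Otherwise there is $s\in(0,1)$ with $(q'/(1-q'))^{2s}=p'/(1-p')$, and then $\E L^s=2\sqrt{p'(1-p')}$. After the plus step, this moment becomes $z=1-(1-2p')^2$. Writing $x=1-2q'$, the design channel at that point has
\[
1-M=\frac{2x^2}{1+x^2}\le x\le(1-2p')^{100}=(1-z)^{50}.
\]
So Theorem~\ref{thm:gen} covers this pair and all its descendants. Finally, $p\le q/100$ implies (b) by Bernoulli's inequality.\hfill$\blacksquare$

\subsection{Counterexamples}
The hypotheses of~\cite[Theorem~1]{Alsan13} are symmetry under a common permutation and
\begin{equation}\label{eq:old}
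\Prob_V[L\le1]\ge\Prob_V[L\ge1],\qquad\Prob_W[L\ge1]\le\Prob_V[L\ge1],\qquad\Prob_W[L\le1]\ge\Prob_V[L\le1].
\end{equation}

\begin{example}
Take outputs $\{\pm1,\pm2\}$ and the symmetry $y\mapsto-y$. Let
\[
V(2|0)=0.7,\quad V(1|0)=0.18,\quad V(-1|0)=0.12,\qquad W(1|0)=0.88,\quad W(-1|0)=0.12.
\]
Under both channels $L>1$ with probability $0.12$ and $L<1$ otherwise, so \eqref{eq:old} holds. Yet $Pe_2^{(2)}(W,V)=0.12$, while $Z_2^{(2)}(V)=4\cdot0.18\cdot0.12=0.0864$.
\end{example}

The gap in~\cite{Alsan13} is in the proof of its Theorem~2. There the conditional probability of $\{L_1L_2\ge1\}$ given $L_1$ is treated as a function of the indicator of $\{L_1\ge1\}$, although it depends on the value of $L_1$.

One might try to repair this by comparing the laws of $L$ at every threshold. The next theorem shows that this does not help, even when $W$ has capacity one.

\begin{theorem}\label{thm:two}
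Let $V$ output two independent observations of its input, through BSCs with crossover probabilities $q$ and $1/3$. Let $W$ be the same channel with the second observation made noiseless. There are $q\in(0,1/2)$, $\beta\in(0,1/2)$ and a sequence of pairs $(N,i)$ with $N\to\infty$ such that
\[
Z_N^{(i)}(V)\le2^{-N^\beta}\qquad\text{and}\qquad Pe_N^{(i)}(W,V)\to\tfrac12.
\]
\end{theorem}

Here $V$ is degraded with respect to $W$. Correcting the second observation can only lower $L$, so $\Prob_W[L\ge x]\le\Prob_V[L\ge x]$ for every $x$, and \eqref{eq:old} holds.

Our last result concerns the orderings of $I$ and $Z$ that hold under condition (a) of Corollary~\ref{cor:bsc}. For these conclusions the exponent $2$ in (a) cannot be lowered.

\begin{theorem}\label{thm:sharp}
There are a constant $C$ and a sequence $q\to0$ with the following property. If $W$ and $V$ are BSCs with crossover probabilities $p$ and $q$, where $p/(1-p)=C\,(q/(1-q))^2$, then some $N$ and $i$ satisfy
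\[
I_N^{(i)}(W,V)<0\qquad\text{and}\qquad Z_N^{(i)}(W,V)>1.
\]
\end{theorem}

Both theorems are proved in the Appendix.

\section{Discussions}
For fixed $V$ and $s$, the hypotheses of Theorems~\ref{thm:cal} and~\ref{thm:gen} are linear constraints on $W$. Each theorem thus describes a convex class of channels that one information set and one run of one fixed SCD can serve, at all rates below $I(V)$. Neither terminal has to learn $W$. For instance, the code designed for the BSC with $q=1/4$ works for all $p\le1/10$, and the code for $q=2/5$ works for all $p\le4/13$.

We have not recovered the claim of~\cite{Alsan13} that the design for a BSC is robust for \emph{every} better BSC. Nor have we recovered its consequence that this design achieves the compound capacity of an interval of BSCs. Outside the two ranges of Corollary~\ref{cor:bsc}, we neither prove nor disprove the claim.

The counterexamples restrict the form that a full proof could take. By Theorem~\ref{thm:two}, it cannot rely only on degradation and stochastic dominance. By Theorem~\ref{thm:sharp}, it cannot proceed by showing that all BSC pairs retain $Z(W,V)\le Z(V)$, or the one-sidedness inequality $I(W,V)\ge I(V)$ used in~\cite{Alsan14}. The pairs of Theorem~\ref{thm:sharp} satisfy $p\le q/100$ for small $q$, so they are robust although both inequalities fail at some index.

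\section{Appendix}
We prove Proposition~\ref{prop:design} and Theorems~\ref{thm:two} and~\ref{thm:sharp}. The letters $K$, $H$ and $J$ denote powers of two. A \emph{$K$-fold} minus or plus means $\log_2K$ successive steps of that kind. It multiplies $K$ independent copies of $T$ or of $L$, respectively.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:design}]
All expectations are under $V$. Condition on $t_j=|T_j|$. Then $|T^-|=t_1t_2$, and $|T^+|$ equals $|t_1\pm t_2|/(1\pm t_1t_2)$ with probability $(1\pm t_1t_2)/2$. Writing $M=M(V)$ and reading $0/0$ as $0$, we get
\[
M(V^-)=2M-M^2,\qquad M(V^+)=\E\frac{(1-t_1^2)(1-t_2^2)}{1-t_1^2t_2^2}\ge M^2.
\]
With $z_j=\sqrt{1-t_j^2}$ we have $Z(V^-)=\E\sqrt{z_1^2+z_2^2-z_1^2z_2^2}$. The integrand is convex in each $z_j$, so $Z(V^-)^2\ge2Z(V)^2-Z(V)^4$. Also $Z(V^+)=Z(V)^2$. The first two bounds follow by induction.

For the third, let $G(x)=\Prob[1-|T|>x]$. Since $\E|T^+|=\E\max\{t_1,t_2\}$, we have $2Pe(V^+)=\int_0^1G^2$. By the Cauchy--Schwarz inequality,
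\[
M^2=\Big(\int_0^12(1-x)G(x)\,dx\Big)^2\le\frac43\int_0^1G^2=\frac83Pe(V^+).
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:two}]
Let $q=(\ln2)/K$ and $\lambda=q/(1-q)$, with $K\to\infty$. The sign of $T$ is negative exactly when the first observation is wrong. The magnitude $|T|$ is $\tau(\lambda/2)$ if the two observations agree, and $\tau(2\lambda)$ otherwise. So $-\ln|T|$ is asymptotic to $\lambda$ or to $4\lambda$. The probability of disagreement tends to $0$ under $W$ and to $1/3$ under $V$.

Apply a $K$-fold minus. The mean of the sign is $(1-2q)^K\to1/4$ under both channels. By the law of large numbers, $|T|$ tends in probability to $1/2$ under $W$ and to $1/4$ under $V$. We also have the sure bound $|T|\le\tau(\lambda/2)^K\to1/2$.

Next apply a $4$-fold plus. For the resulting pair put
\[
m_j=\E_WT^j,\qquad\gamma=\sup_{j\text{ odd}}|m_j|,\qquad\mu=\E_VT^2.
\]
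For large $K$ we have $|T|\le0.99$ surely. Let $S$ be a sum of four independent signs of mean $1/4$. The limits of $|T|$ under $W$ and under $V$ are $\alpha=\tau(3^{-|S|})$ and $\alpha'=\tau((3/5)^{|S|})$. Thus $(\alpha,\alpha')$ takes the values
\[
(0,0),\qquad(4/5,\ 8/17),\qquad(40/41,\ 272/353),
\]
each with positive probability, and $\E[\sgn S\mid|S|]=\alpha'$. It follows that $m_2\to\E\alpha^2$, $\mu\to\E\alpha'^2$, and $m_j\to\E[\alpha^j\alpha']$ for odd $j$. The bound $|m_j|\le0.99^j$ then gives $\gamma\to\E[\alpha\alpha']$.

The variables $\alpha$ and $\alpha'$ are not proportional, so the Cauchy--Schwarz inequality is strict for them. Also $\E\alpha'^2<\E\alpha^2$. We can therefore fix a large $K$ and a number $\rho$ with
\[
\gamma^2/m_2<\rho<\mu<m_2.
\]

Now apply an $H$-fold minus and then a $J$-fold plus, where $\rho^{-H}\le J<2\rho^{-H}$ and $H\to\infty$. After the minus steps, the design channel has $M=1-\mu^H$. By \eqref{eq:std}, the final design channel has
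\[
Z\le(1-\mu^H)^{J/2}\le\exp\big(-\tfrac12(\mu/\rho)^H\big).
\]
Since $N=4KHJ=e^{O(H)}$, this is at most $2^{-N^\beta}$ for some $\beta\in(0,1/2)$ and all large $H$.

Under $W$, the final value of $-\ln L$ is a sum of $J$ independent copies of $X=2\artanh(T_1\cdots T_H)$. These are bounded uniformly in $H$, and
\[
\E X=2\sum_{j\text{ odd}}m_j^H/j=O(\gamma^H),\qquad\E X^2\ge4m_2^H.
\]
As $\gamma^2<m_2$, the variance $\sigma^2$ of $X$ is at least $m_2^H$ for large $H$. Hence
\[
J\sigma^2\ge(m_2/\rho)^H\to\infty,\qquad\frac{J(\E X)^2}{\sigma^2}=O\Big(\Big(\frac{\gamma^2}{\rho m_2}\Big)^H\Big)\to0.
\]
By Lindeberg's theorem, the sum divided by $\sigma\sqrt J$ tends in law to a standard normal variable. Its sign is therefore wrong with probability tending to $1/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sharp}]
It suffices to find a synthetic pair whose moments $m_j=\E T^j$ satisfy $0<m_1<m_2$. Indeed, for BSCs $|T|\le t_0$ for some $t_0<1$, so $|m_j|\le t_0^{j-2}m_2$ for $j\ge2$. The series
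\[
\ln(1+T)=T-\tfrac12T^2+\cdots,\qquad\sqrt{\tau(T)}=1-T+\tfrac12T^2-\cdots
\]
have bounded coefficients, and $I(W,V)=\E\log_2(1+T)$. After a further $H$-fold minus with $H\to\infty$, we get $I\ln2=-(\frac12+o(1))m_2^H$ and $Z=1+(\frac12+o(1))m_2^H$.

Let $\lambda=q/(1-q)=\sqrt3/K$ and $p/(1-p)=C\lambda^2$, with $C$ fixed and $K\to\infty$. Apply a $4$-fold plus and then a $K$-fold minus, and call the resulting ratio $\Lambda$. It is formed from $K$ groups of four channel uses. A group with $f$ errors has ratio $\lambda^{4-2f}$, and the mean ratio of a group is at most $(1+C)^4\lambda^4$.

Give an event $\mathcal E$ the weight $\E[\Lambda\mathbf 1_{\mathcal E}]/(K\lambda^4)$. Consider the event that at least two groups contain errors. The ratio $\Lambda$ is at most the sum of the group ratios. On this event, for each group, some other group contains an error. By independence, the weight of the event is at most $(1+C)^4\cdot4Kp\to0$.

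Otherwise all errors lie in one group. Let $f$ be their number. Since $Kp\to0$, the case $f=0$ has probability tending to $1$, and each case $f\ge1$ has probability asymptotic to $K\binom4f(C\lambda^2)^f$. This gives
\[
\begin{array}{c|ccccc}
f&0&1&2&3&4\\\hline
\text{asymptotic value of }\Lambda&K\lambda^4=\sqrt3\,\lambda^3&\lambda^2&1&\lambda^{-2}&1/(K\lambda^4)\\
\text{limit of the weight}&1&4C&6C^2&4C^3&0
\end{array}
\]

Now apply a $J$-fold plus with $J$ fixed, so that $L=\Lambda_1\cdots\Lambda_J$. We have
\[
m_1-m_2=2\,\E[L\chi(L)],\qquad\chi(x)=\frac{1-x}{(1+x)^2},\qquad|\chi|\le1.
\]
Let $n_f$ count the factors of type $f$, where $n_0+n_1+n_2+n_3=J$, and put $r=2n_0+n_1-n_3$. Such configurations have $L\sim3^{n_0/2}\lambda^{2r-n_0}$ and total limiting weight
\[
\binom J{n_0,n_1,n_2,n_3}4^{n_1+n_3}6^{n_2}\,C^{2J-r}.
\]
Hence $\E[L\chi(L)]/(K\lambda^4)^J$ converges to a polynomial in $C$.

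If $r\le0$, then $L\to1$ or $L\to\infty$, so $\chi(L)\to0$. If $r=1$, then $\chi(L)$ tends to $1$ for $n_0\le1$, to $\chi(3)=-1/8$ for $n_0=2$, and to $0$ for $n_0\ge3$. The polynomial thus has degree at most $2J-1$, and its coefficient of $C^{2J-1}$ is
\[
\nu_0+\nu_1-\tfrac18\nu_2,\qquad\nu_a=\binom Ja14^{J-a}\,\Prob[S_{J-a}=1-2a].
\]
Here $S_j$ is a random walk whose steps $-1,0,1$ have probabilities $2/7,3/7,2/7$. By the local central limit theorem, the three probabilities in $\nu_0,\nu_1,\nu_2$ are asymptotically equal as $J\to\infty$. So $\nu_2$ dominates, and the coefficient is negative for large $J$.

Fix such a $J$, and then fix $C$ so large that the polynomial is negative. For all large $K$ we have $m_1<m_2$. We also have $m_1\ge1-2\E L>0$, because $\E L\le(K(1+C)^4\lambda^4)^J\to0$.
\end{IEEEproof}

\end{document}
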